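# FAST DYNAMIC REGRET WITH ONE POTENTIAL FOR ONLINE LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dyadic Gaussian exponential weights attains dynamic regret $\widetilde O(d+d^{2/3}T^{1/3}P_T^{2/3})$ for online least squares while storing $O(\log t)$ components. The original analysis, and the shortest earlier reduction known to us, both replace the comparator by a random path that rarely switches. We show that no replacement is needed. Our potential is the smallest slack in the interval regret bound over intervals ending at the current round, with a charge for curvature added. One Taylor inequality controls its dependence on the comparator, and the regret then telescopes. The argument is deterministic and uses no coupling, smoothing, or partition of the comparator path. It proves the original theorem for the same algorithm with the same or smaller constants. It also gives the lossy refinement $\widetilde O(m_T+m_T^{2/3}T^{1/3}(P_T^{\rm obs})^{2/3})+O_D(\varepsilon+\varepsilon^2)$.

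## 1 INTRODUCTION

A forecaster facing changing data should compete with a predictor that moves. Dynamic regret measures this ability in terms of the predictor's path length $P_T$ (Zinkevich, 2003), and curved losses allow the rate $T^{1/3}P_T^{2/3}$ (Baby & Wang, 2021). Anonymous (2026), called the *source paper* below, obtains this rate for least squares with logarithmically many Gaussian components.

The difficulty is to pass from fixed comparators on intervals to a moving comparator. Holding the comparator still until it has travelled a distance $\sigma$ costs order $\sigma$ per round, whereas the fast rate needs $\sigma^2$. The source paper removes the first-order error with a coupled Gaussian path. Wang et al. (2026a) remove it with a more elementary unbiased random path.

We use the interval bound itself. Its slack, meaning the bound minus the actual regret, is a nonnegative convex quadratic in the comparator. Adding $\sigma^2/2$ times a bound on its curvature gives a function $q$ with

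$$\sigma\|\nabla q\|\le q .$$

A move of length $h$ therefore lowers $q$ by at most a fraction $h/\sigma$. This property survives taking a minimum over intervals, and that minimum is our potential. The contributions are:

- A short deterministic proof that interval regret implies fast dynamic regret (Lemma A.1). Table 1 compares it with the earlier routes.
- Complete proofs of the source paper's Theorems 1 and 2 and of their combination with the observation-equivalent path length (its Corollary A.5). No regret bound is imported.

Table 1: Three ways to reach a path-length bound.

| Proof | Object introduced | What is verified |
|---|---|---|
| Anonymous (2026) | Coupled Gaussian path | Coupling identity, total variation, weighted moments at switches, smoothing bias, regret over random segments |
| Wang et al. (2026a) | Unbiased jump process | Its mean, variance and number of switches; expected switching regret and approximation error |
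| This note | A minimum of slacks | One Taylor inequality, one tangent inequality, a telescoping sum |

## 2 RELATED WORK

### 2.1 Curvature and path-length conversion

Baby & Wang (2021) derived the fast rate from optimality conditions for an offline comparator. Zhang et al. (2025) used mixability and Gaussian comparators instead. The closest result to our Lemma A.1 is the reduction of Wang et al. (2026a). They construct a random path with mean $u_t$, variance at most $\sigma^2$, and at most $P_T/\sigma$ expected switches. The resulting tradeoff has the same form as ours, so we claim novelty for the proof and not for the tradeoff. Their path can leave the comparator ball, so recovering the source paper's constants from it would also require estimating a quadratic penalty at the jumps. Our potential absorbs that penalty.

Wang et al. (2026b), extending Luo & Schapire (2015), express deductions from interval regret as weighted covers of time by intervals. They show that interval bounds on the comparator domain alone can be insufficient. Our proof builds no such cover, but it does use the interval bound at distance $\sigma$ from the comparator.

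Li et al. (2026) obtain the better factor $d^{1/3}$ for exp-concave losses with a different learner that stores $O(\log^2T)$ Gaussians. Their analysis is related in spirit: it charges movement to a KL potential and pays for restarts with negative regret. It also uses smoothing, a recursion over restarts, and a partition of the path.

### 2.2 Potentials and interval aggregation

Our ingredients are classical. Optimizing a cumulative sum over its starting time is the CUSUM device of Page (1954). The gradient inequality is a form of the self-bounding property of nonnegative smooth functions (see Srebro et al., 2010).

The interval bound combines Gaussian aggregation (Vovk, 2001; Azoury & Warmuth, 2001), sleeping experts (Freund et al., 1997), and dyadic lifetimes (Daniely et al., 2015). Our proof of that bound condenses the source paper's, as does our estimate for discarded features. The algorithm and the quantity $P_T^{\rm obs}$ are due to the source paper.

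## 3 PROBLEM SETUP: TRACKING A LINEAR PREDICTOR

### 3.1 Notation and protocol

Norms are Euclidean, $[z]_+=\max\{z,0\}$, and $\mathrm{clip}_B$ is projection onto $[-B,B]$. In round $t$ the learner sees $a_t\in\mathbb R^d$, predicts $\hat y_t$, and receives $y_t$. Put $\ell(z,y)=\frac12(z-y)^2$, $\hat\ell_t=\ell(\hat y_t,y_t)$, and

$$R_T=\sum_{t=1}^T\big[\hat\ell_t-\ell(a_t^\top u_t,y_t)\big],\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad S_T=\sum_{t=1}^T\|a_t\|^2 .$$

Every inequality below holds on the realized stream, so the adversary may be adaptive.

### 3.2 Standing assumptions

**Assumption 1 (Stream).** We have $|y_t|\le B$ for a known $B>0$, and $\|a_t\|\le A$ for an unknown $A$.

**Assumption 2 (Comparators).** We have $\|u_t-w_0\|\le D$ for a known point $w_0$ and an unknown $D$.

**Assumption 3 (Cost).** Storing a real number has unit cost, as do scalar arithmetic, comparison, $\exp$, $\log$ and square root.

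## 4 ALGORITHM: DYADIC GAUSSIAN WEIGHTS WITH A FEATURE GATE

We restate the source paper's learner. Let $\eta=1/(4B^2)$. A *finite lifetime* is an integer interval $I=[s,s+2^k)$, where $k\ge0$ and $s$ is a positive multiple of $2^k$. Its prior weight is

$$\pi_I=\frac1{2s(s+1)(k+1)(k+2)} .$$

There is also one permanent lifetime, of prior weight $1/2$. Since $\sum_{n\ge1}\frac1{n(n+1)}=1$, the priors sum to at most one.

The learner stores a matrix $V_t\in\mathbb R^{d\times m_t}$ with orthonormal columns. For each active lifetime it stores a component $(w,\beta,C)$, consisting of a weight, a mean and a covariance.

**Algorithm 1.** The inputs are $B$, $w_0$ and $\varepsilon\ge0$. Start with $V_0$ empty and the permanent component at weight $1/2$. In round $t$:

1. *Gate.* Put $o_t=a_t^\top w_0$, $\varsigma_t=1+B+|o_t|+\|a_t\|$ and $a_t^\perp=a_t-V_{t-1}V_{t-1}^\top a_t$. If $\|a_t^\perp\|>\varepsilon/(t(t+1)\varsigma_t)$, form $V_t$ by appending the column $a_t^\perp/\|a_t^\perp\|$, and extend each stored $\beta$ to $(\beta,0)$ and each $C$ to $\mathrm{diag}(C,1)$. Otherwise keep $V_t=V_{t-1}$. Put $b_t=V_t^\top a_t$.
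2. *Create.* For each finite lifetime $I$ starting at $t$, add the component $(\pi_I,0,I_{m_t})$.
3. *Predict.* For each active component compute $\mu=o_t+b_t^\top\beta$, $c=1+\eta b_t^\top Cb_t$ and $z=\mathrm{clip}_B(\mu/c)$. Output $\hat y_t=\sum_I w_Iz_I/\sum_I w_I$.
4. *Update.* With $Z=c^{-1/2}\exp[-\eta(y_t-\mu)^2/(2c)]$, replace each active component by
$$w'=we^{\eta\hat\ell_t}Z,\qquad \beta'=\beta+\frac\eta c(y_t-\mu)Cb_t,\qquad C'=C-\frac\eta c(Cb_t)(Cb_t)^\top .$$
5. *Expire.* Remove the components whose last round is $t$.

Write $\tilde a_t=V_tb_t$ for the retained feature and $\delta_t=a_t-\tilde a_t$ for the discarded part. Since $\delta_t=0$ when a column is appended, and $\delta_t=a_t^\perp$ otherwise,

$$\varsigma_t\|\delta_t\|\le\frac{\varepsilon}{t(t+1)} .\tag{1}$$

## 5 MAIN RESULTS

The proof has two ingredients, stated in Appendix A. The first converts interval regret to dynamic regret (Appendix B). The second is the interval bound for Algorithm 1 (Appendix C). Appendix D combines them once, in the retained coordinates, to obtain both theorems.

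Throughout, $K_T=\lfloor\log_2T\rfloor$, $H_T=2(K_T+1)$ and $\Lambda_T=\log[2T(T+1)(K_T+1)(K_T+2)]$.

### 5.1 The fast rate with exact features

The source paper's constants are

$$\mathcal G_T=\frac{H_T}\eta\Big[\Lambda_T+\frac d2\log\Big(1+\frac{\eta S_T}d\Big)+\frac{D^2+d+1}2\Big],\qquad \mathcal V_T=S_T+2B^2T .$$

**Theorem 1 (Regret and cost; source Theorem 1).** *Let Assumptions 1–3 hold and run Algorithm 1 with $\varepsilon=0$. For all $T\ge1$, all comparator sequences and all $0<\sigma\le1$,*

$$R_T\le\mathcal G_T\Big(1+\frac{P_T}\sigma\Big)+\frac{S_T\sigma^2}2,\qquad R_T\le\min\Big\{2B^2T,\ \mathcal G_T+\tfrac32\mathcal G_T^{2/3}\mathcal V_T^{1/3}P_T^{2/3}\Big\}.$$

*Round $t$ has exactly $\lfloor\log_2t\rfloor+2$ active components and takes $O(d^2\log(t+1))$ time and space in the worst case.*

Each term of the first bound has a role in the potential argument. The potential starts at most at $\mathcal G_T$, comparator movement adds at most $\mathcal G_TP_T/\sigma$, and the curvature charges add $S_T\sigma^2/2$.

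### 5.2 Lossy features and prediction-preserving paths

**Definition 1 (Observation-equivalent path length).** $P_T^{\rm obs}$ is the infimum of $\sum_{t=2}^T\|v_t-v_{t-1}\|$ over paths with $\|v_t-w_0\|\le D$ and $a_t^\top v_t=a_t^\top u_t$ for all $t\le T$. Taking $v=u$ shows $P_T^{\rm obs}\le P_T$.

Put $\Xi_T=\log\det(I_d+\eta\sum_{t\le T}\tilde a_t\tilde a_t^\top)$, $\widetilde S_T=\sum_{t\le T}\|\tilde a_t\|^2$, and

$$\widetilde{\mathcal G}_T=\frac{H_T}\eta\Big[\Lambda_T+\frac{\Xi_T+D^2+1}2\Big],\qquad \widetilde{\mathcal V}_T=\widetilde S_T+2B^2T,\qquad \mathcal E=D\max\{1,D\}\varepsilon+\frac{D^2\varepsilon^2}2 .$$

**Theorem 2 (Any budget; source Theorem 2 and Corollary A.5).** *Let Assumptions 1–3 hold and run Algorithm 1 with $\varepsilon\ge0$. For all $T\ge1$, all comparator sequences and all $0<\sigma\le1$,*

$$R_T\le\widetilde{\mathcal G}_T\Big(1+\frac{P_T^{\rm obs}}\sigma\Big)+\frac{\widetilde S_T\sigma^2}2+\mathcal E,\tag{2}$$

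$$R_T\le\min\Big\{2B^2T,\ \widetilde{\mathcal G}_T+\tfrac32\widetilde{\mathcal G}_T^{2/3}\widetilde{\mathcal V}_T^{1/3}(P_T^{\rm obs})^{2/3}+\mathcal E\Big\}.\tag{3}$$

*Both bounds also hold with $P_T^{\rm obs}$ and the $D$ in $\widetilde{\mathcal G}_T$ replaced by the length and maximum norm of the projected path $V_T^\top(u_t-w_0)$. For fixed $A,B,D$ and $m_T\ge1$,*

$$R_T\le\widetilde O\big(m_T+m_T^{2/3}T^{1/3}(P_T^{\rm obs})^{2/3}\big)+\mathcal E,$$

*and $R_T\le\mathcal E$ if $m_T=0$. The discarded parts satisfy $\sum_t\varsigma_t\|\delta_t\|\le\varepsilon$ and $\sum_t\|\delta_t\|^2\le\varepsilon^2$. Round $t$ takes $O(d(1+m_t)+(1+m_t^2)\log(t+1))$ time and space in the worst case.*

The source paper has $D^2+m_T+1$ where $\widetilde{\mathcal G}_T$ has $D^2+1$. The extra $m_T$ came from the second moment of the smoothing noise, which is absent here.

## 6 CONCLUSION

The fast rate of dyadic Gaussian exponential weights follows from its interval bound by telescoping one potential along the comparator. The conversion does not involve the dimension, so a single application covers exact features, lossy features and prediction-preserving paths. The source paper's lower bounds, separation examples and local spectral oracle are separate results and are not revisited here.

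## A THE TWO LEMMAS BEHIND THE MAIN RESULTS

### A.1 Moving comparators

**Lemma A.1 (From intervals to paths).** *Let $r_1,\dots,r_T:\mathbb R^m\to\mathbb R$ be concave polynomials of degree at most two, with $-\nabla^2r_t\preceq\kappa_tI_m$. Suppose that, for some $\alpha,\lambda\ge0$,*

$$\sum_{j=s}^tr_j(x)\le\alpha+\lambda\|x\|^2\qquad\text{for all }1\le s\le t\le T\text{ and }x\in\mathbb R^m.\tag{4}$$

*Let $\sigma>0$ and $G=\alpha+\lambda(D^2+\sigma^2)$. Then every path with $\|x_t\|\le D$ satisfies*

$$\sum_{t=1}^Tr_t(x_t)\le G+\frac G\sigma\sum_{t=2}^T\|x_t-x_{t-1}\|+\frac{\sigma^2}2\sum_{t=1}^T\kappa_t .$$

### A.2 Fixed comparators

Fix $T$, write $m=m_T$ and $V=V_T$, and pad each $b_t$ with zeros to lie in $\mathbb R^m$. Then $\tilde a_t=Vb_t$. Since $V$ has orthonormal columns,

$$\widetilde S_T=\sum_{t\le T}\|b_t\|^2,\qquad \Xi_T=\log\det\Big(I_m+\eta\sum_{t\le T}b_tb_t^\top\Big).$$

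Define the regret in round $t$ against $x\in\mathbb R^m$ by

$$r_t(x)=\hat\ell_t-\ell(o_t+b_t^\top x,\,y_t).\tag{5}$$

**Lemma A.2 (Interval regret).** *For $m\ge1$, the functions (5) satisfy (4) with $\alpha=H_T(\Lambda_T+\Xi_T/2)/\eta$ and $\lambda=H_T/(2\eta)$.*

## B PROOF FOR SECTION A.1

*Proof of Lemma A.1.* For $0\le t\le T$ and $1\le s\le t+1$, with empty sums equal to zero, put $L_{s,t}=2\lambda+\sum_{j=s}^t\kappa_j$ and

$$q_{s,t}(x)=\alpha+\lambda\|x\|^2-\sum_{j=s}^tr_j(x)+\frac{\sigma^2}2L_{s,t},\qquad \Phi_t(x)=\min_{1\le s\le t+1}q_{s,t}(x).$$

By (4), $q_{s,t}\ge\sigma^2L_{s,t}/2\ge0$ everywhere. The choice $s=t+1$ shows that $\Phi_t(x)\le G$ when $\|x\|\le D$.

*Moving the comparator.* Each $q=q_{s,t}$ is convex with Hessian at most $LI_m$, where $L=L_{s,t}$. For every $x$ and every unit vector $n$,

$$\frac{\sigma^2L}2\le q(x-\sigma n)\le q(x)-\sigma\langle\nabla q(x),n\rangle+\frac{\sigma^2L}2 .$$

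Hence $\sigma\|\nabla q\|\le q$. Since $q$ is nonnegative and lies above its tangent at any $x'$,

$$q(x)\ge\Big[1-\frac{\|x-x'\|}\sigma\Big]_+q(x').$$

Minimizing over $s$ gives the same inequality for $\Phi_t$. Therefore

$$\Phi_t(x_{t+1})-\Phi_t(x_t)\le\frac G\sigma\|x_{t+1}-x_t\|.\tag{6}$$

*Advancing time.* For $s\le t$ we have $q_{s,t}=q_{s,t-1}-r_t+\sigma^2\kappa_t/2$, so $\Phi_t\le\Phi_{t-1}-r_t+\sigma^2\kappa_t/2$. Evaluate at $x_t$ and sum:

$$\sum_{t=1}^T\Big[r_t(x_t)-\frac{\sigma^2\kappa_t}2\Big]\le\Phi_0(x_1)-\Phi_T(x_T)+\sum_{t=1}^{T-1}\big[\Phi_t(x_{t+1})-\Phi_t(x_t)\big].$$

Now use $\Phi_0(x_1)\le G$, $\Phi_T\ge0$ and (6). □

## C PROOF FOR SECTION A.2

*Proof of Lemma A.2.* We may regard every component as created in $\mathbb R^m$ with mean $0$ and covariance $I_m$. Indeed, $b_t$ vanishes on the coordinates not yet admitted. The updates therefore leave those coordinates with mean zero, variance one and no correlations, which is how the gate initializes them.

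*No weight exceeds one.* Fix a round and drop its index. For any component, the bounds $c\ge1$, $\log c\ge1-1/c$ and $\eta y^2\le1$ give

$$-2\log Z-\eta\Big(\frac\mu c-y\Big)^2=\log c+\eta\Big(1-\frac1c\Big)\Big(\frac{\mu^2}c-y^2\Big)\ge0 .$$

Clipping cannot increase the distance to $y$, so $Z\le e^{-\eta\ell(z,y)}$. The map $z\mapsto e^{-\eta\ell(z,y)}$ is concave on $[-B,B]$, because its second derivative has the sign of $\eta(z-y)^2-1\le0$. By Jensen's inequality over the active components,

$$\sum_Iw'_I\le e^{\eta\hat\ell}\sum_Iw_Ie^{-\eta\ell(z_I,y)}\le\sum_Iw_I .$$

Count unborn components at their priors and expired ones at their final weights. The total starts at most at one and never increases, so every weight is at most one.

*Regret on a lifetime.* The rank-one inverse and determinant formulas give $C'^{-1}=C^{-1}+\eta bb^\top$ and $\det C'=\det C/c$. In particular, covariances stay positive definite. Using $C'^{-1}Cb=cb$, expansion gives

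$$(x-\beta)^\top C^{-1}(x-\beta)+\eta(o+b^\top x-y)^2=(x-\beta')^\top C'^{-1}(x-\beta')+\frac{\eta(y-\mu)^2}c .$$

So round $t$ multiplies the function

$$\nu(x)=w\,(\det C)^{-1/2}\exp\big[-\tfrac12(x-\beta)^\top C^{-1}(x-\beta)\big]$$

by exactly $e^{\eta r_t(x)}$. At the end of a finite lifetime $I\subseteq[1,T]$ we have $w\le1$ and $C^{-1}\preceq I_m+\eta\sum_{t\le T}b_tb_t^\top$. Thus

$$\pi_I\exp\Big[-\frac{\|x\|^2}2+\eta\sum_{t\in I}r_t(x)\Big]=\nu(x)\le(\det C)^{-1/2}\le e^{\Xi_T/2}.$$

Since $\log(1/\pi_I)\le\Lambda_T$, it follows that

$$\sum_{t\in I}r_t(x)\le\frac1\eta\Big[\Lambda_T+\frac{\Xi_T+\|x\|^2}2\Big].\tag{7}$$

*Regret on any interval.* Take an integer interval $[s,s')\subseteq[1,T]$ and shorten it in stages $k=0,1,\dots$, stopping as soon as it is empty. At stage $k$ both endpoints are multiples of $2^k$. Remove the first $2^k$ rounds if $s/2^k$ is odd, and then the last $2^k$ rounds if $s'/2^k$ is odd. Each removed block is a lifetime, and a nonempty remainder has endpoints divisible by $2^{k+1}$.

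As $T<2^{K_T+1}$, nothing remains after stage $K_T$. The interval is therefore a disjoint union of at most $H_T$ lifetimes. Summing (7), whose right side is nonnegative, proves the lemma. □

## D PROOFS FOR SECTION 5

*Proof of Theorem 2.* *Discarded features.* Summing (1) gives $\sum_t\varsigma_t\|\delta_t\|\le\varepsilon$. Since $\varsigma_t\ge1$, also $\sum_t\|\delta_t\|^2\le(\sum_t\|\delta_t\|)^2\le\varepsilon^2$.

Let $v$ be any path allowed in Definition 1, and put $x_t=V^\top(v_t-w_0)$. Then $\|x_t\|\le D$, the path $x$ is no longer than $v$, and

$$o_t+b_t^\top x_t=a_t^\top u_t-h_t,\qquad\text{where } h_t=\delta_t^\top(v_t-w_0).$$

We have $|h_t|\le D\|\delta_t\|$ and $|a_t^\top u_t-y_t|\le|o_t|+D\|a_t\|+B\le\max\{1,D\}\varsigma_t$. Expanding the squares yields

$$R_T-\sum_{t=1}^Tr_t(x_t)=\sum_{t=1}^T\Big[\frac{h_t^2}2-h_t(a_t^\top u_t-y_t)\Big]\le\mathcal E .\tag{8}$$

*The bound at scale $\sigma$.* If $m=0$, then $\hat y_t=\mathrm{clip}_B(o_t)$, so $r_t\le0$. Hence $R_T\le\mathcal E$, which implies (2).

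If $m\ge1$, Lemma A.2 lets us apply Lemma A.1 with $\kappa_t=\|b_t\|^2$. For $\sigma\le1$ its constant satisfies $G\le\widetilde{\mathcal G}_T$. Adding (8) and taking the infimum over $v$ proves (2). For the projected variant, take $v=u$ and apply Lemma A.1 with the actual length and maximum norm of $x$.

*Choosing the scale.* Both $\hat y_t$ and $y_t$ lie in $[-B,B]$, so $R_T\le2B^2T$. Let $P$ be the path length in either variant of (2). If $P=0$, let $\sigma\downarrow0$. Otherwise put $\sigma=(\widetilde{\mathcal G}_TP/\widetilde{\mathcal V}_T)^{1/3}$, so that

$$\widetilde{\mathcal G}_TP/\sigma=\widetilde{\mathcal V}_T\sigma^2=\widetilde{\mathcal G}_T^{2/3}\widetilde{\mathcal V}_T^{1/3}P^{2/3}.$$

If $\sigma\le1$, substitute it in (2) and use $\widetilde S_T\le\widetilde{\mathcal V}_T$. If $\sigma>1$, the displayed quantity already exceeds $2B^2T$. This proves (3).

Each $\tilde a_t$ is an orthogonal projection of $a_t$, so $\widetilde S_T\le A^2T$. For $m\ge1$, the arithmetic–geometric mean inequality for eigenvalues gives $\Xi_T\le m\log(1+\eta\widetilde S_T/m)$. Hence $\widetilde{\mathcal G}_T=O(m\log^2(eT))$ and $\widetilde{\mathcal V}_T=O(T)$, which gives the stated rate.

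*Cost.* Round $t$ lies in exactly one lifetime of length $2^k$ when $2^k\le t$, and in none when $2^k>t$. With the permanent component, this makes $\lfloor\log_2t\rfloor+2$ active components. Creating, extending, updating or storing one costs $O(1+m_t^2)$. The gate and its basis cost $O(d(1+m_t))$. □

*Proof of Theorem 1.* For $\varepsilon=0$, (1) forces $\tilde a_t=a_t$. Thus $\mathcal E=0$, $\widetilde S_T=S_T$ and $\widetilde{\mathcal V}_T=\mathcal V_T$. The eigenvalue inequality in dimension $d$ gives $\Xi_T\le d\log(1+\eta S_T/d)$, so $\widetilde{\mathcal G}_T\le\mathcal G_T$. Since $P_T^{\rm obs}\le P_T$ and $m_t\le d$, all claims follow from Theorem 2 and the component count above. □
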